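# IMPORTANCE SAMPLING AND THE METROPOLIS ALGORITHM FOR KNUTH'S PROBLEM ON THE HONEYCOMB LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply Knuth's sequential sampler, with dead ends avoided, to the self-avoiding paths crossing an $n\times n$ rhombus of hexagons. The logarithm of the number of paths has order $n^2$. If $n,N\to\infty$ and $\log N=o(n^2)$, we show that the binary logarithm of the estimate from $N$ samples is asymptotic in probability to $\kappa n^{7/4}(\log N)^{1/8}$, where $\kappa$ is a positive constant. The importance sampling and independence Metropolis estimates of the mean number of hexagons bordering a path have the same asymptotics. In contrast, a Metropolis chain that changes one hexagon at a time reaches the true order $n^2$ of this mean in polynomial time.

## 1. Introduction

Let $R_n$ be an $n\times n$ rhombus of hexagons. Let $\mathcal X$ be the set of self-avoiding paths along their edges that join the two acute corners, and let $\pi$ be uniform on $\mathcal X$. Write $T(\gamma)$ for the number of hexagons of $R_n$ that *border* $\gamma$, that is, share an edge with it. The length of $\gamma$ lies between $T(\gamma)$ and $5T(\gamma)$. The quantities to be estimated are

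$$|\mathcal X|\qquad\text{and}\qquad \mu=\sum_\gamma T(\gamma)\pi(\gamma).$$

Both $\log|\mathcal X|$ and $\mu$ have order $n^2$. Following Knuth [17], grow a path by choosing each step uniformly among those that still allow the path to be completed. The resulting law is $\sigma(\gamma)=2^{-T(\gamma)}$. Let $\gamma_1,\dots,\gamma_N$ be independent draws from $\sigma$.

*Importance sampling.* Estimate $|\mathcal X|$ and $\mu$ by

$$\hat Z=\frac1N\sum_{i=1}^N2^{T(\gamma_i)},\qquad \tilde\mu_I=\frac{\sum_iT(\gamma_i)2^{T(\gamma_i)}}{\sum_i2^{T(\gamma_i)}}. \tag{1.1}$$

*Metropolis.* Put $Y_1=\gamma_1$. For $i\ge2$ put $Y_i=\gamma_i$ with probability $\min(1,2^{T(\gamma_i)-T(Y_{i-1})})$, and $Y_i=Y_{i-1}$ otherwise. Estimate $\mu$ by

$$\hat\mu_M=\frac1N\sum_{i=1}^NT(Y_i). \tag{1.2}$$

Bassetti and Diaconis [2] compared these procedures for monotone paths in a square grid. There, $N\gg\sqrt n$ samples give an accurate count. Bousquet-Mélou [3] showed that the relative variance becomes exponential in $n^2$ when south steps are also allowed, and obtained partial results for general paths. Chatterjee and Diaconis [6] related the sample size needed for accuracy to relative entropy. These works address the variance and the threshold for accuracy. They do not determine what Knuth's estimate returns below that threshold.

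We determine this for unrestricted paths on the honeycomb lattice. There is a constant $\kappa\in(0,\infty)$ such that, if $n,N\to\infty$ and $\log N=o(n^2)$, then in probability

$$\log_2\hat Z\ \sim\ \tilde\mu_I\ \sim\ \hat\mu_M\ \sim\ \kappa\,n^{7/4}(\log N)^{1/8} \tag{1.3}$$

(Theorem 5.1). So with polynomially many samples both methods miss even the exponent of $n$. Squaring the sample size multiplies the three quantities only by $2^{1/8}$.

The law $\sigma$ can also be generated by the hypercube chain of [2, Section 3]. With that base chain the two methods separate. The Metropolis estimate of $\mu$ has order $n^2$ after polynomially many steps, while importance sampling needs $e^{cn^2}$ steps to reach this order (Theorem 6.1).

Behind (1.3) is the estimate

$$-\log\sigma\{T\ge x\}\sim\Big(\frac{x}{\kappa n^{7/4}}\Big)^8,\qquad n^{7/4}\ll x\ll n^2. \tag{1.4}$$

It is known that $\sigma$ is the law of the critical percolation interface [22], [14]. The limit law of its length on the scale $n^{7/4}$ comes from [11], [13] and [9]. The closest tail estimates we know are those of Kiss [16] for cluster volumes, which hold up to constants in the exponent, and those of Zhan [24] for the Minkowski content of continuum SLE curves. Camia, Garban and Newman [4] obtained an exact tail constant for the Ising magnetization field. A theorem about the scaling limit alone does not give (1.4), because $x/n^{7/4}$ may grow at any rate $o(n^{1/4})$.

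Section 2 collects facts about $\sigma$. Section 3 contains the main step, a way of joining all the long interfaces in many boxes into a single path at negligible cost. Sections 4 and 5 prove (1.4) and (1.3), and Section 6 treats the hypercube. We do not compute $\kappa$, and we make no claim about the square lattice.

## 2. The proposal distribution

Write $(x,y)$ for the hexagon centered at $x+ye^{i\pi/3}$. A *box* is a product of two integer intervals, and $R_n=\{1,\dots,n\}^2$. Color the hexagons adjacent to $R_n$ black along the left and top sides, and white along the bottom and right sides. The paths of $\mathcal X$ join the two vertices of $R_n$ where these colors meet.

Color $R_n$ by independent fair coins, and write $P,E$ for probability and expectation. An *interface* is a path or loop of edges separating opposite colors. Exactly one interface $\gamma$ belongs to $\mathcal X$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

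LEMMA 2.1. *Knuth's path and the interface $\gamma$ both have law $\sigma=2^{-T}$.*

*Proof.* A given path is the interface exactly when the hexagons bordering it are black on its left and white on its right. This has probability $2^{-T}$. Now follow the interface step by step. If the color of the hexagon ahead is already determined, only one turn can be completed to a path of $\mathcal X$. Otherwise both can, and a fair coin decides. This is Knuth's rule. □

Let $B(v,r)$ be the set of hexagons contained in the disc of radius $r$ about $v$, so that $B(v,1)=\{v\}$. For a random coloring of the whole plane, let $A_v(r,R)$ be the event that an interface crosses $B(v,R)\setminus B(v,r)$. This is the two-arm event. Call its probability $\alpha(r,R)$. Besides the Harris, BK and Russo–Seymour–Welsh (RSW) inequalities, we use four known results.

**(P1)** The quantity $R^{1/4}\alpha(1,R)$ has a finite positive limit as $R\to\infty$, and so does $\alpha(\varepsilon R,R)$ for fixed $\varepsilon\in(0,1)$ [9, Theorem 1.3 and Lemma 2.6]. By quasi-multiplicativity [19], $\alpha(r,R)\asymp(r/R)^{1/4}$ for $1\le r\le R/2$.

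**(P2)** Four disjoint interfaces cross an annulus of radii $r,R$ with probability at most $Cr/R$. Two disjoint interfaces cross a half-annulus with probability at most $C(r/R)^2$. These are the four-arm and half-plane three-arm bounds [21], [19].

**(P3)** Let $10<r<R/100$ and $2r\le r'\le R$. The laws of the colors outside $B(v,r')$ given $A_v(1,R)$ and given $A_v(r,R)$ differ by at most $(r/r')^c$ in total variation. This is the coupling of [11], in the form stated in [23, Proposition 2.1].

**(P4)** The set $\gamma/n$ converges in law in the Hausdorff metric [20], [5].

In a box $Q$, the interface edges lying between two hexagons of $Q$ form disjoint loops and paths. We call these paths the *arcs* of $Q$. Their ends, called *tips*, lie on the boundary of $Q$. The next proof uses the moment method of [18], [16].

LEMMA 2.2. *Let $h>0$ be small, and let $\Lambda$ be a disjoint union of boxes with sides at least $h^{-4/7}$. Let $U$ count the hexagons of $\Lambda$ that border $\gamma$ (with $\Lambda\subset R_n$), or those that border an arc of a fixed box containing $\Lambda$. Then*

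$$\log Ee^{hU}\le C|\Lambda|h^{8/7}. \tag{2.1}$$

*Also $ET\le Cn^{7/4}$.*

*Proof.* For a box $Q$ with sides at most $\ell$, let $U_Q$ count the hexagons of $Q$ that border an arc of $Q$ or are adjacent to $Q^c$. Take distinct $v_1,\dots,v_k\in Q$, and let $d_i$ be the distance from $v_i$ to $Q^c\cup\{v_j:j\ne i\}$. The sets $B(v_i,d_i/2)$ are disjoint. By (P1), all the $v_i$ are counted with probability at most $\prod_iCd_i^{-1/4}$.

Let $\phi(i)$ be the least index attaining $d_i$, with index $0$ standing for $Q^c$. Every cycle of $\phi$ has length two, and there are at most $k^k$ maps $\phi$. For fixed $\phi$, sum over the points starting from the leaves, using

$$\sum_{v\ne w}|v-w|^{-1/4}\le C\ell^{7/4}\quad(w\text{ fixed}),\qquad \sum_v\operatorname{dist}(v,Q^c)^{-1/4}\le C\ell^{7/4}.$$

For each two-cycle, the sum of $|v-w|^{-1/2}$ over distinct pairs is at most $C\ell^{7/2}$. Since $k^k\le e^kk!$, we get $E\binom{U_Q}k\le(C\ell^{7/4})^k$. Taking $k=1$ and $Q=R_n$ bounds $ET$. The binomial theorem gives $E\exp(c\ell^{-7/4}U_Q)\le2$ for some $c\le1$.

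Now take $\ell=(c/h)^{4/7}$ and cut $\Lambda$ into at most $C|\Lambda|/\ell^2$ boxes with sides at most $\ell$. Their variables $U_Q$ are independent, and their sum is at least $U$. □

The next proposition adapts the second moment argument of [11] from edges to hexagons.

PROPOSITION 2.3. *The variable $T/n^{7/4}$ converges in law.*

*Proof.* Fix $\delta>0$ and $0<\varepsilon<\delta/100$. Put $R=\delta n$, $r=\varepsilon n$, $r'=\sqrt{rR}$ and $\beta=\alpha(1,R)/\alpha(r,R)\asymp r^{-1/4}$. For $v\in R_n$ let

$$Z_v=1\{v\text{ borders }\gamma\}-\beta\,1\{\gamma\text{ meets }B(v,r)\}.$$

Let $\Delta$ be the minimum of $|v-w|/3$ and the distances of $v,w$ from $R_n^c$. Applying (P1) in the discs of radius $\Delta/2$ gives $E|Z_vZ_w|\le C(1+\Delta)^{-1/2}$. (When $\Delta<4r$, bound the second indicator by one.) There are $O(n^3)$ pairs with $\Delta\in[j,j+1)$. So the pairs with $\Delta\le2R$ contribute at most $C\delta^{1/2}n^{7/2}$ to $E(\sum Z_v)^2$.

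Suppose $\Delta>2R$. Then $|Z_w|\le1_{A_w(1,R)}+\beta1_{A_w(r,R)}$. This bound has mean $2\alpha(1,R)$ and is independent of the colors in $B(v,R)$. Consider the interfaces crossing $B(v,R)\setminus B(v,r')$. The event that there are four or more contributes at most

$$C(r')^{-1/4}(r'/R)R^{-1/4}=CR^{-1/2}(r'/R)^{3/4}$$

to $E|Z_vZ_w|$. If there are none, then $Z_v=0$.

If there are exactly two, they are joined to each other whatever the colors in $B(v,r')$ are. Let $\mathcal G$ be generated by the colors outside $B(v,r')$. In this case $\mathcal G$ determines $Z_w$ and whether the two crossings belong to $\gamma$. If they do not, $Z_v=0$. If they do, $Z_v=1_{A_v(1,R)}-\beta1_{A_v(r,R)}$. By (P3),

$$E\big|E[1_{A_v(1,R)}-\beta1_{A_v(r,R)}\mid\mathcal G]\big|\le2\alpha(1,R)(r/r')^c,$$

and this conditional expectation depends only on colors in $B(v,R)$. Thus $|EZ_vZ_w|\le CR^{-1/2}(\varepsilon/\delta)^c$. Altogether,

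$$\limsup_n n^{-7/2}E\Big(\sum_vZ_v\Big)^2\le C\delta^{1/2}+C\delta^{-1/2}(\varepsilon/\delta)^c,$$

which can be made arbitrarily small.

By (P1), $n^{1/4}\beta$ converges. By (P4), $n^{-2}\#\{v:\gamma\text{ meets }B(v,r)\}$ converges in law, since the area covered by the $\varepsilon$-neighborhood of a compact set is continuous in the Hausdorff metric. Hence the laws of $T/n^{7/4}$ form a Cauchy sequence in the Prokhorov metric. □

## 3. Joining interfaces

In this section distances are measured in the maximum norm of $(x,y)$. Choose $0<\varepsilon<1/100$, then an integer $L\ge L_0(\varepsilon)$, then $0<h\le h_0(\varepsilon,L)$. Put

$$m=\lceil Lh^{-4/7}\rceil,\qquad J=L^3,\qquad r=m/L^7.$$

Since $h$ is small, $r$ is as large as we please. We identify the boundary of a square box with a square at distance $O(1)$ from it.

A *tile* is an $m\times m$ box $Q$. Remove $\lfloor10\varepsilon m\rfloor$ outer layers to get its *core* $S$, and one more layer to get $S^\circ$. Let $W$ count the hexagons of $S^\circ$ that border an arc of $Q$. For $0\le j\le J$, remove $\lfloor(9-j/J)\varepsilon m\rfloor$ layers from $Q$ to get $Q_j$.

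To *explore* $Q_j$, first reveal the colors in $S$. Then follow each interface having an edge between two hexagons of $S$ in both directions, until it closes or reaches the boundary of $Q_j$. The unrevealed colors remain independent and fair. Let $W_j$ count the hexagons of $S$ that border a revealed arc, so $W_j\ge W$. Let $G_j$ be the event that the revealed arcs have at most $L^{3/2}$ tips, any two at distance at least $r$.

LEMMA 3.1. *For some $j\in\{1,\dots,J\}$, we have $E[e^{hW_j};G_j]\ge Ee^{hW}/(2J)$.*

*Proof.* The tips are the ends of disjoint pieces of interface running from $S$ to the boundary of $Q_j$.

We first bound their number, as in Aizenman [1]. Suppose $k=\lceil L^{3/2}\rceil$ disjoint interfaces cross $Q_0\setminus S$. Then so do $k'=\lceil k/2\rceil$ disjoint paths of one color. Cut this annulus into $p$ concentric annuli of width about $w=\varepsilon m/p$. Cover the midline of each by $b\le Cp/\varepsilon$ squares of radius $w/8$. By RSW, a path of a given color leads from such a square to distance $w/4$ from its center with probability at most $q<1$. By BK, one thin annulus has $k'$ disjoint crossings of that color with probability at most $\binom{k'+b}{k'}q^{k'}$. This is at most $q^{k/4}$ if $p=\lfloor c\varepsilon k\rfloor$ with $c$ small. The thin annuli are independent, so $k$ interface crossings have probability at most $2e^{-c\varepsilon L^3}$.

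Next consider the event that two disjoint interfaces cross $Q_j\setminus Q_{j-1}$ and end within distance $r$ of each other on the outer boundary. Cover that boundary by $Cm/r$ squares of radius $2r$. By (P2), the event has probability at most

$$C\,\frac mr\Big(\frac{rJ}{\varepsilon m}\Big)^2=\frac C{\varepsilon^2L}\le\frac12.$$

These $J$ events are independent. Hence all the $G_j$ fail with probability at most $2e^{-c\varepsilon L^3}+2^{-L^3}$.

By (2.1), $Ee^{2hW}\le e^{CL^2}$. The Cauchy–Schwarz inequality now shows that the failure of all the $G_j$ contributes at most $1/2$ to $Ee^{hW}\ge1$. Therefore $\sum_jE[e^{hW_j};G_j]\ge Ee^{hW}/2$. □

Fix this $j$. For $n\ge m/\varepsilon$, place a square array of $(\lfloor n/m\rfloor-2)^2$ tiles in $R_n$, leaving a margin of width at least $m$. Explore the box $Q_j$ in every tile. Extending separated arms by RSW is a technique of Kesten [15]. Here we must also make the arcs join into one curve, whatever their pairing, with a bound on the cost in terms of their number.

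PROPOSITION 3.2. *Condition on any outcome of the explorations for which $G_j$ holds in every tile. With probability at least*

$$\exp\{-C(n/m)^2L^{3/2}\log L\},$$

*all the revealed arcs are parts of $\gamma$.*

*Proof. Faces and gaps.* The revealed arcs and loops cut an explored box into *faces*. Any two revealed hexagons are joined by a chain of hexagons that crosses no unrevealed interface: follow the side of a revealed curve to $S$, and move within $S$. If the two lie in one face, the chain crosses each revealed curve an even number of times. So all revealed hexagons of a face have the same color, which we call the color of the face.

The arcs alone cut the box into *cells*. The tips cut its boundary into *gaps*. The boundary of a cell consists alternately of gaps and arcs, all adjacent to one face. Give the cell and its gaps the color of that face. Consecutive gaps have opposite colors. In each black cell, *mark* exactly one gap. Boxes with no revealed arcs will need no connections.

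*A local scale.* Let $\rho(z)$ be the smaller of $\varepsilon m$ and the distance from $z$ to the second nearest tip. This function is $1$-Lipschitz and at least $r/2$. Moreover,

$$\rho(z)^{-2}\le(\varepsilon m)^{-2}+\sum_{\text{tips }x}\max(r/2,|z-x|)^{-2}\,1\{|z-x|\le\varepsilon m\}.$$

Integrating over the $2m$-neighborhood of $R_n$ gives

$$\int\rho^{-2}\le C(n/m)^2(\varepsilon^{-2}+L^{3/2}\log L)\le C(n/m)^2L^{3/2}\log L. \tag{3.1}$$

Parametrize the boundary of an explored box by arclength, as $z(s)$, and let $u=\int ds/\rho(z(s))$. Give coordinates $(u,t)$ to the point on the ray from the center through $z(s)$ at signed distance $t\rho(z(s))$ outside the box. As $\rho$ is $1$-Lipschitz, it changes by at most a factor $e$ on a $u$-interval of length one. On such an interval, for $|t|\le4$, the coordinate map divided by the local value of $\rho$ is bi-Lipschitz with an absolute constant.

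On a gap, $\rho$ is at most the length of the gap. So every gap has $u$-length at least one. Let $u_i$ be the midpoint of gap $i$ in this coordinate.

*Wires.* We draw black and white curves, called wires. Along the horizontal lines bounding the rows of tiles, draw wires that are alternately black and white. Extend the black ones to distance $m$ beyond the left side of $R_n$, and the white ones similarly beyond the right side. Each tile lies between a black line and a white line.

For each box with arcs, choose $u_*$ at $u$-distance at least $1/4$ from all the $u_i$, and at most $1/2$ from the middle of the side facing the white line. Draw the following wires.

- At a white gap, draw the white segment $\{u_i\}\times[0,2]$.
- At a black gap, draw the black segment $\{u_i\}\times[0,3]$ if the gap is marked, and $\{u_i\}\times[0,1]$ otherwise.
- Draw a white *rail* at $t=2$, omitting $|u-u_i|<1/4$ for each marked gap $i$.
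- Draw a black *ring* at $t=3$, omitting $|u-u_*|<1/8$.
- Join $(u_*,2)$ radially to the white line by a white wire. At the middle of the opposite side, join the ring radially to the black line by a black wire.

Each point $z$ of a wire is at distance at least $c\rho(z)$ from all wires of the other color. For $t\le4$ this follows from the bi-Lipschitz bound. Consider a radial wire at height $y\ge4\rho(z(s))$. A point with $t\le3$, at height $y'$ above $z(s')$, satisfies $y'\le3y/4+3|s-s'|$. So it is at distance at least $cy$, while $\rho(z)\le2y$. All remaining pairs of wires of opposite colors are at distance at least $\varepsilon m$.

*Shadows.* Let $\delta$ be a small absolute constant. Cover the $m$-neighborhood of $R_n$ by squares with centers $z_l$ and radii $\delta\rho(z_l)$. By the Vitali covering lemma, $C\delta^{-2}\int\rho^{-2}$ squares suffice.

Take two independent fair colorings $\omega^b,\omega^w$ of the plane. Require that each square be surrounded, inside the concentric square of twice the radius, by a black circuit of $\omega^b$ and by a white circuit of $\omega^w$. By RSW, Harris's inequality and (3.1), this has at least the probability claimed. We show that it suffices.

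Choose one such black circuit for each square, and retain those whose interiors are maximal under inclusion. Their interiors still cover the region. Two retained circuits intersect whenever their closed interiors do. The black *shadow* of a connected set $\Gamma$ is the union of the retained circuits whose closed interiors meet $\Gamma$. It is connected, and each of its points is within $8\delta\rho(z)$ of some $z\in\Gamma$. Intersecting sets have intersecting shadows. Define white shadows in the same way from $\omega^w$.

Now complete the coloring. In an explored box, copy the unrevealed hexagons of black faces from $\omega^b$, and those of white faces from $\omega^w$. Outside these boxes, copy from $\omega^b$ if the nearest wire is black, and from $\omega^w$ otherwise. This rule depends only on the explorations, so the coloring has the correct conditional law.

For small $\delta$, the shadow of a wire has the color of that wire wherever it lies in $R_n$ outside the explored boxes. The shadows of the horizontal lines, and of the parts with $t\ge1$, avoid those boxes. In particular each ring is joined to the black boundary of $R_n$, and one piece of each rail is joined to the white boundary.

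*Attaching the arcs.* Call the shadow of $(u_i,1)$, in the color of gap $i$, the *terminal* of that gap. We claim that a path of this color joins the terminal to the matching side of each arc ending at an end of the gap.

Suppose gap $i$ is black and the arc $\eta$ ends between gaps $i$ and $i+1$. The other cases are symmetric. Consider the black shadow of the polygonal line

$$(u_i,1),\quad(u_i,-1),\quad(u_{i+1},-1),\quad(u_{i+1},1).$$

It crosses the boundary of the box only in these two gaps. Its parts outside the box lie close to the two vertical segments. So it contains a path from the terminal that enters and leaves the box only through gap $i$, until it finally leaves through gap $i+1$.

Let $F$ be the face adjacent to gap $i$. Before the final exit, the hexagons of this path that lie in $F$ or outside the box are black. If the path leaves $F$ across a revealed curve, it can return only across the same curve, because that curve separates the box. The hexagons along the $F$-side of the curve are black and connected, so the excursion can be bypassed. Since $\eta$ separates gap $i$ from gap $i+1$, the path reaches the black side of $\eta$. This proves the claim.

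*Connectivity.* By the claim, the inner sides of all arcs bounding one cell are joined to each other. For a black cell, the marked gap joins them to the ring, and so to the black boundary.

Next consider the outer, white sides of the arcs bounding a black cell. Two consecutive arcs are separated by a black gap. If it is unmarked, the rail joins the terminals of the two neighboring white gaps, and hence the white sides of these arcs. Only one gap of the cell is marked, so all these white sides are joined.

Thus arcs bounding a common cell, of either color, have their white sides joined. Any two arcs of a box are linked by a chain of such pairs, so all their white sides are joined. Every piece of the rail meets the wire of a white gap. Hence these white sides are joined to the white boundary.

Every revealed arc therefore has one side connected to the black boundary and the other to the white boundary. Such an arc is part of $\gamma$. □

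## 4. The tail of the weights

Put

$$\psi(n,h)=\frac{\log Ee^{hT}}{n^2h^{8/7}}.$$

PROPOSITION 4.1. *There is $A\in(0,\infty)$ such that $\psi(n,h)\to A$ whenever $h\downarrow0$ and $nh^{4/7}\to\infty$. Moreover $\log|\mathcal X|\asymp\mu\asymp n^2$.*

*Proof.* Keep the notation of Section 3, and let $\varphi(h)=(m^2h^{8/7})^{-1}\log Ee^{hW}$. By (2.1), $0\le\varphi\le C$. We show that for all $n\ge m/\varepsilon$,

$$(1-6\varepsilon)\varphi(h)-CL^{-1/2}\log L\ \le\ \psi(n,h)\ \le\ \varphi(h)+C\varepsilon^{6/7}. \tag{4.1}$$

The number $p$ of tiles lies between $(1-6\varepsilon)(n/m)^2$ and $(n/m)^2$. When all revealed arcs belong to $\gamma$, $T$ is at least the sum of the $p$ copies of $W_j$. Lemma 3.1 and Proposition 3.2 therefore give

$$Ee^{hT}\ge\Big(\frac{Ee^{hW}}{2J}\Big)^p\exp\{-C(n/m)^2L^{3/2}\log L\}.$$

As $m^2h^{8/7}\ge L^2$, this yields the lower bound.

For the upper bound, $T$ is at most the sum of $p$ independent copies of $W$, plus the number of hexagons outside the sets $S^\circ$ that border $\gamma$. The region outside these sets has at most $C\varepsilon n^2$ hexagons. It is a disjoint union of boxes with sides at least $\varepsilon m\ge h^{-4/7}$. Hölder's inequality and (2.1) give

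$$\log Ee^{hT}\le p\log Ee^{hW/(1-\varepsilon)}+\varepsilon\cdot C\varepsilon n^2(h/\varepsilon)^{8/7}.$$

By convexity, $\log Ee^{hW/(1-\varepsilon)}\le\log Ee^{hW}+2\varepsilon\log Ee^{2hW}$. Another use of (2.1) completes the proof of (4.1).

Given $\eta>0$, choose $\varepsilon$ and $L$ so that (4.1) implies $|\psi(n,h)-\varphi(h)|\le\eta$. Let $n'=\lceil2L\varepsilon^{-1}h^{-4/7}\rceil$. Then

$$|\psi(n,h)-\psi(n',h)|\le2\eta\qquad\text{for all }n\ge n'.$$

As $h\downarrow0$, the product $h(n')^{7/4}$ has a finite positive limit. By Proposition 2.3, $hT$ converges in law in the rhombus $R_{n'}$. The variables $e^{hT}$ are uniformly integrable, by (2.1) applied with $2h$. So $\psi(n',h)$ converges. Since $\eta$ is arbitrary, $\psi(n,h)$ has a finite limit $A$ in the stated regime.

By (P1), $EW\ge|S^\circ|\alpha(1,2m)\ge cm^{7/4}$. Jensen's inequality then gives $\varphi(h)\ge cL^{-1/4}$. For a fixed large $L$, the left side of (4.1) is therefore bounded below by a positive constant. Hence $A>0$.

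Fixing $h$ as well, we get $|\mathcal X|=E2^T\ge Ee^{hT}\ge e^{cn^2}$ for large $n$. Clearly $|\mathcal X|\le2^{n^2}$. Since $\sigma=2^{-T}$ is a probability,

$$\#\{\gamma:T(\gamma)\le s\}\le2^s. \tag{4.2}$$

It follows that $cn^2\le\mu\le n^2$. □

THEOREM 4.2. *Let $\kappa=8^{1/8}(8A/7)^{7/8}$. If $x/n^{7/4}\to\infty$ and $x/n^2\to0$, then*

$$-\log\sigma\{T\ge x\}\sim\frac{x^8}{\kappa^8n^{14}}.$$

*Proof.* Put $h=(x/n^2)^7$ and $s=x^8/n^{14}$. Then $h\to0$ and $s=hx=n^2h^{8/7}\to\infty$. For $\lambda>0$, Proposition 4.1 gives

$$s^{-1}\log Ee^{\lambda sT/x}\to A\lambda^{8/7}.$$

For $\lambda\le0$ the limit is zero, by Jensen's inequality and $ET=o(x)$. The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [7, Theorem 2.3.6], $T/x$ satisfies a large deviation principle with speed $s$. Its rate at $y\ge0$ is

$$\sup_{\lambda\ge0}(\lambda y-A\lambda^{8/7})=(y/\kappa)^8.$$

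Apply this to the interval $[1,\infty)$. □

## 5. Independence sampling

We return to the estimates (1.1) and (1.2).

THEOREM 5.1. *Let $n,N\to\infty$ with $\log N=o(n^2)$, and put $t=\kappa n^{7/4}(\log N)^{1/8}$. Then each of*

$$\frac{\log_2\hat Z}{t},\qquad\frac{\tilde\mu_I}{t},\qquad\frac{\hat\mu_M}{t}$$

*converges to one in probability.*

*Proof.* We have $n^{7/4}\ll t\ll n^2$ and $\log N=o(t)$. For fixed $y>0$, Theorem 4.2 gives

$$\sigma\{T\ge yt\}=N^{-y^8+o(1)}. \tag{5.1}$$

Hence $T_*=\max_iT(\gamma_i)$ satisfies $T_*/t\to1$ in probability. All three numerators are at most $T_*$, and $\log_2\hat Z\ge T_*-\log_2N$.

Let $p_i=2^{T(\gamma_i)}/\sum_l2^{T(\gamma_l)}$. Then

$$\tilde\mu_I=\log_2\sum_l2^{T(\gamma_l)}+\sum_ip_i\log_2p_i\ge T_*-\log_2N.$$

It remains to bound $\hat\mu_M$ from below. Fix a small $\eta>0$, and put $\mathcal H=\{T\ge(1-\eta)t\}$ and $\mathcal L=\{T\le(1-2\eta)t\}$. Let $\tau$ be the first index with $\gamma_\tau\in\mathcal H$. By (5.1), $\tau/N\to0$ in probability. This proposal has a larger $T$ than all earlier ones, so it is accepted.

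The Metropolis matrix $M$ is doubly stochastic, because $\pi$ is uniform. For $i\le l$, (4.2) gives

$$P\{\tau=i,\ Y_l\in\mathcal L\}\le\sum_{\gamma\in\mathcal H}\sigma(\gamma)M^{l-i}(\gamma,\mathcal L)\le2^{-(1-\eta)t}|\mathcal L|\le2^{-\eta t}.$$

Since $N^22^{-\eta t}\to0$, with probability tending to one the chain avoids $\mathcal L$ between times $\tau$ and $N$. Thus $P\{\hat\mu_M\ge(1-3\eta)t\}\to1$. □

REMARK 5.2. (a) For $7/4<a<2$, the three quantities reach $n^a$ when $\log N\sim\kappa^{-8}n^{8a-14}$.

(b) The bound $T_*\le(1+o(1))t$ is a union bound and does not use independence. So no other selection from the draws, and no other weighted average of their $T$-values, can improve even the constant $\kappa$. This holds for any $N$ paths that each have law $\sigma$.

## 6. The hypercube

Identify the colorings of $R_n$ with $\{0,1\}^d$, where $d=n^2$. Let $K$ choose a hexagon uniformly and give it a fair random color. This is the base chain of [2, Section 3] with $p=1/2$. Write $T(\omega)$ for the value of $T$ on the interface of $\omega$, and put

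$$\tilde\pi(\omega)=2^{T(\omega)-d}/|\mathcal X|.$$

Each path comes from $2^{d-T}$ colorings, so the interface is uniform under $\tilde\pi$. In this section $M$ is the Metropolis chain with proposal $K$ and target $\tilde\pi$.

THEOREM 6.1. *There are $c,C>0$ such that the following hold for all large $n$.*

(a) *Let $Y_1,\dots,Y_N$ be a run of $M$ from any starting point. If $N\ge n^C$, then $N^{-1}\sum_iT(Y_i)\ge cn^2$ with probability at least $1-e^{-n^2}$.*

(b) *Form $\tilde\mu_I$ from a stationary run of $K$. If $N\le e^{n^2/C}$, then $\tilde\mu_I<cn^2$ with probability at least $1-e^{-n^2/C}$.*

The proof inserts polygons into empty regions, an idea used at equilibrium by Duminil-Copin, Kozma and Yadin [10]. We make logarithmically many insertions close together, so that the path method [8] gives a polynomial bound. Let $\mathcal E(g,g)=\langle g,(I-M)g\rangle$, with inner product and norm taken in $L^2(\tilde\pi)$.

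LEMMA 6.2. *There are $c_0,C>0$ such that, for large $n$, the indicator $V$ of $\{T\le c_0n^2\}$ satisfies*

$$\langle g,Vg\rangle\le\tfrac18\|g\|^2+n^C\mathcal E(g,g)\qquad\text{for all }g.$$

*Proof.* Distances are Euclidean. Fix a large integer $\ell$, and put $p=\lfloor\ell/4\rfloor$, $k=\lceil\log_2n\rceil$ and $D=\lceil50\ell\sqrt k\rceil$. Call a hexagon of $R_n$ *active* if it borders the current interface $\gamma$, and *near* if it is within $5\ell$ of an active one. Any hexagon of $R_n$ containing a vertex of $\gamma$ is active. A *window* is a $D\times D$ box in $\{\ell+1,\dots,n-\ell\}^2$. This central region always contains a near hexagon.

If $c_0$ is small in terms of $\ell$ and $T\le c_0n^2$, at most $n^2/8$ hexagons are near. So some window has at most $D^2/4$ near hexagons. If it has none, slide it until it first has some. We obtain a window containing between $1$ and $D^2/4$ near hexagons. This choice, and all nonrandom choices below, are made by fixed rules that use only the interface and the window.

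*One insertion.* Suppose the window contains both near hexagons and others. Choose $z$ in it whose distance to the active set lies in $(5\ell-1,5\ell]$, and let $v$ be a nearest active hexagon. Write $z-v=ae+be'$, where $e,e'$ are lattice unit vectors at angle $\pi/3$, and $a\ge1$, $b\ge0$ are integers. Both $v+e$ and $v+e'$ lie in $R_n$ and are closer to $z$ than $v$ is. So they are inactive. Hence $\gamma$ meets the boundary of $v$ in a single path of one or two edges.

Let $H$ consist of:

- the stem $v+e,\dots,v+ae,\ v+ae+e',\dots,z$;
- the spine $z+je'$, for $0\le j\le3p$;
- the teeth $z+ie+3je'$, for $1\le i\le p$ and $0\le j<p$;
- a uniformly random subset of the $p^2$ optional hexagons $z+ie+(3j+1)e'$, for $1\le i\le p$ and $0\le j<p$.

All these hexagons lie in $R_n$ and are inactive. The set $H$ is connected and has connected complement, and each of its hexagons borders its boundary. It contains only one neighbor of $v$.

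Say $v$ is black; otherwise exchange the colors. Any active or exterior hexagon adjacent to $H\cup\{v\}$ is on the same side of $\gamma$ as $v$, and so is black, unless an edge of $\gamma$ separates it from $v$. One at a time, *overwrite* the hexagons of $H$ with white, and all other inactive hexagons adjacent to $H\cup\{v\}$ with black. This does not change $\gamma$. Then *flip* $v$ to white.

The boundary of $H\cup\{v\}$ is a cycle meeting $\gamma$ in a single path. The new interface is the symmetric difference of this cycle and $\gamma$. Active hexagons stay active, and the newly active hexagons are exactly those overwritten.

New near hexagons are within $11\ell$ of $z$, so there are at most $1000\ell^2$ of them. Since $1000\ell^2k<D^2/2$, we can make $k$ successive insertions in the window. Let $q(\omega,\omega')$ be the probability that they take $\omega$ to $\omega'$.

*Counting preimages.* Call the initial interface together with the $k$ random subsets a *history*. Given the history and $\omega'$, the coloring $\omega$ is determined except on the $T(\omega')-T(\omega)$ overwritten hexagons. So these colorings $\omega$ have total $\tilde\pi$-mass at most $\tilde\pi(\omega')$.

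Let $F$ be the set of hexagons that served as $v$ an odd number of times. We claim that $\omega'$ and $F$ determine the history. Reverse the colors of $F$ in $\omega'$. Initially active hexagons now have their original colors, which identifies the initial interface. Overwritten hexagons have the colors with which they were overwritten. The initial interface locates the first set of optional hexagons, and their colors give the first subset. This determines the next interface, and so on.

The set $F$ has at most $k$ elements and lies in a box of side $2D$. So it has at most $n^2(CD^2/k)^k\le(C\ell^2)^k$ possible values. For $\ell$ large,

$$\sum_\omega V(\omega)\tilde\pi(\omega)q(\omega,\omega')\le(C\ell^22^{-p^2})^k\,\tilde\pi(\omega')\le\tilde\pi(\omega')/16. \tag{6.1}$$

*Congestion.* The passage from $\omega$ to $\omega'$ makes at most $5D^2$ single changes, all in one box of side $2D$. None decreases $T$. So each step $(x,y)$ satisfies $\tilde\pi(x)M(x,y)\ge\tilde\pi(\omega)/(2d)$. A given step can be used by at most $4D^22^{4D^2}$ starting points $\omega$. This is polynomial in $n$, since $D^2=O(\log n)$. By the Cauchy–Schwarz inequality along each passage,

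$$\sum_{\omega,\omega'}V(\omega)\tilde\pi(\omega)q(\omega,\omega')(g(\omega)-g(\omega'))^2\le n^C\mathcal E(g,g).$$

Combine this with (6.1) and $g(\omega)^2\le2g(\omega')^2+2(g(\omega)-g(\omega'))^2$. □

*Proof of Theorem 6.1.* For (a) we use the perturbation argument of Gillman [12]. Put $s=1/(2n^C)$, with $C$ from Lemma 6.2. Then

$$\langle g,e^{-sV}g\rangle\ge(1-s/8)\|g\|^2-\tfrac12\mathcal E(g,g)\ge(1-s/8)\langle g,Mg\rangle.$$

The reversible chain $M$ holds with probability at least $1/2$, so it is positive semidefinite. Thus $B=e^{sV/2}Me^{sV/2}$ has norm at most $(1-s/8)^{-1}$. For a stationary run,

$$E\exp\Big(s\sum_{i=1}^NV(Y_i)\Big)=\langle e^{sV/2},B^{N-1}e^{sV/2}\rangle\le2e^{sN/4}.$$

Every state has $\tilde\pi$-mass at least $4^{-d}$. From any start, therefore,

$$P\Big\{\sum_iV(Y_i)\ge N/2\Big\}\le2\cdot4^de^{-sN/4}.$$

This is at most $e^{-n^2}$ once $N\ge16d/s$. Outside this event the average of $T$ is at least $c_0n^2/2$. This proves (a) with $c=c_0/2$.

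For (b), (2.1) gives $\sigma\{T\ge cn^2\}\le\exp\{-n^2(ch-Ch^{8/7})\}$. Fix $h$ small enough that the exponent is negative. Each interface in a stationary run of $K$ has law $\sigma$, and $\tilde\mu_I$ is at most the largest observed $T$. A union bound finishes the proof. □

REMARK 6.3. Part (a) gives the order of magnitude of $\mu$. It does not show that $M$ mixes in polynomial time, or that its estimate has small relative error.
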